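# Sharp Limits of Stability Analysis for Stochastic Generalized Equations with Paraconvex Inverse Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact solution set of a metrically regular stochastic generalized equation is known to be Lipschitz stable in Hausdorff distance when the inverse images are convex. We determine how far convexity can be relaxed on Michael's scale of paraconvexity, where a nonincreasing function $\alpha(r)<1$ bounds the nonconvexity at radius $r$. For a Euclidean norm on $\mathbb R^n$, $n\ge2$, and $\alpha\ge1/2$, solutions are guaranteed to persist exactly when $\int_0^t(1-\alpha(r))^{-1/2}dr$ is finite. This integral is then the optimal modulus of stability, up to constants. For every non-Euclidean norm with $n\ge3$, and $\alpha$ close enough to one, the same holds with exponent $-1$ in place of $-1/2$. For a mean-square form of paraconvexity, the exact Euclidean loss factor is $(1-\alpha^2)^{-1/2}$. The results are applied to stochastic conic constraints.

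## 1. Introduction

We consider the stochastic generalized equation (SGE)

$$0\in\Psi_P(x):=\mathbb E_P[F(x,\xi)]+\mathcal G(x),\tag{1}$$

where $F:\mathbb R^n\times\Xi\to\mathbb R^m$ is continuous, $\mathcal G:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph, and $P$ is a probability measure on $\Xi$. Let $S(Q)$ be the solution set when $P$ is replaced by $Q$.

Liu, Römisch, and Xu [1] estimated distances from perturbed solutions to $S(P)$. Liu, Zhang, Lin, and Zhang [2, Theorems 4 and 8(iii)] proved solvability of the perturbed equation and the Hausdorff estimate $\mathbb H(S(Q),S(P))\le\widehat L\,\mathcal D(Q,P)$, where $\mathcal D$ is a pseudometric generated by $F$. They assume that $\Psi_P$ is metrically regular and that $\Psi_P^{-1}$ is convex-valued, and they combine Dontchev's selection theorem [3] with Brouwer's theorem. We ask how much of this convexity is needed.

The classical quantitative relaxation of convexity is Michael's $\alpha$-paraconvexity [4]. His iteration produces continuous selections in any norm at a cost of order $(1-\alpha)^{-1}$. Semenov [5] allowed $\alpha$ to depend on the radius. For retractions in Hilbert space, Repovš and Semenov [6] improved the factor to $(1+\alpha^2)/(1-\alpha^2)$, which has the same order. These are the closest estimates known to us.

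Let $\kappa$ be a constant of metric regularity, let $\alpha(r)<1$ be nonincreasing, and put

$$\omega(t)=\int_0^t\frac{dr}{(1-\alpha(r))^{\gamma}},\qquad 
\gamma=\begin{cases}1/2&\text{if the norm on }\mathbb R^n\text{ is Euclidean},\\ 1&\text{otherwise.}\end{cases}\tag{2}$$

Our results are as follows.

(a) If $\omega$ is finite, solutions persist, and a compact solution set moves by at most $\sqrt2\,\omega(\kappa\mathcal D)$. For $\gamma=1$ this follows from the iteration of [4, 5]. The Euclidean square root is the new point.

(b) Suppose that the norm is Euclidean with $n\ge2$, or is any other norm with $n\ge3$, and that $\alpha$ is close enough to one. Then the estimate in (a) is attained up to a constant. If $\omega$ is infinite, all solutions can disappear. In particular, for $n\ge3$ the order of Michael's factor can be improved only for Euclidean norms.

(c) Under a Euclidean mean-square condition with constant $\alpha$, a small change of measure moves the solution set at most $(1-\alpha^2)^{-1/2}$ times as far as constant shifts of at most the same size can. Equality occurs for $n=m=2$.

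Section 2 collects the tools. Section 3 proves (a)–(c), and Section 4 treats stochastic conic programming.

## 2. Preliminaries

*2.1. Notation.* The space $\mathbb R^n$ carries a norm $\|\cdot\|$, called *Euclidean* if it comes from an inner product. Closed balls $\mathcal B(x,r)$, distances $d(x,A)$, and the Hausdorff distance $\mathbb H$ refer to this norm. On other spaces, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For a finitely supported random vector $Z$, put $\operatorname{sd}Z=(\mathbb E\|Z-\mathbb EZ\|^2)^{1/2}$. In the Euclidean case,

$$\mathbb E\|Z-x\|^2=\|\mathbb EZ-x\|^2+(\operatorname{sd}Z)^2.\tag{3}$$

We write $\Phi=\Psi_P^{-1}$, so that $S(P)=\Phi(0)$.

*2.2. Metric Regularity and Paraconvexity.*

**Definition 1.** The mapping $\Psi_P$ is *metrically regular at $\bar x\in S(P)$ for $0$ with constant $\kappa$* if, for some $\rho>0$,

$$d(x,\Phi(q))\le\kappa\, d(q,\Psi_P(x))\qquad(\|x-\bar x\|\le\rho,\ |q|\le\rho).\tag{4}$$

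**Definition 2.** A *profile* is a nonincreasing function $\alpha:(0,\infty)\to[0,1)$. Let $A$ be nonempty and closed.

(a) The set $A$ is *$\alpha$-paraconvex* if $d(y,A)\le\alpha(r)r$ for every ball $\mathcal B(x,r)$ and every $y\in\operatorname{conv}(A\cap\mathcal B(x,r))$.

(b) For a Euclidean norm and constant $\alpha$, the set $A$ is *mean-square $\alpha$-paraconvex* if $d(\mathbb EZ,A)\le\alpha\operatorname{sd}Z$ for every finitely supported $Z$ with values in $A$.

Part (a) comes from [4, 5]. Part (b) borrows Cassels' use of variance to measure nonconvexity [7], and it implies (a) by (3). Convex sets have $\alpha=0$. In a Euclidean space, every set satisfies both inequalities with $\alpha=1$.

We use two classical results.

* *Michael's selection theorem* [8]. A lower semicontinuous multifunction from a metric space to $\mathbb R^n$ with nonempty closed convex values has a continuous selection.
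* *Klee's theorem* [9]. A normed space of dimension at least three that is not an inner product space contains a set $Y$, lying in a ball of radius less than one, and a point of $\operatorname{conv}Y$ at distance at least one from $Y$.

Paraconvexity of Lipschitz graphs is studied in [10]. We need the following variant.

**Lemma 3.** *In the Euclidean plane, the hypograph $A$ of a $K$-Lipschitz function on $\mathbb R$, $K>0$, is mean-square $\alpha$-paraconvex with $\alpha=K/\sqrt{1+K^2}$.*

*Proof.* Let $y=\mathbb EZ$, $d=d(y,A)>0$, and $\mu=\sqrt{1-\alpha^2}$. For $t\ge0$, the ball $\mathcal B(te_2,\mu t)$ lies in the cone $\{u_2\ge K|u_1|\}$. Adding a vector of this cone maps the complement of $A$ into itself. Hence $d(y+te_2,A)\ge d+\mu t$, and (3) gives $(\operatorname{sd}Z)^2\ge(d+\mu t)^2-t^2$. For $t=\mu d/\alpha^2$, the right side equals $d^2/\alpha^2$. $\square$

**Lemma 4.** *Let $n\ge3$ and let the norm be non-Euclidean. There are linear functionals $f_1,f_2,f_3,g$ of dual norm one, a number $\tau\in(0,1/3]$, and weights $\lambda_i\ge\tau$ with sum one, such that the $f_i$ span a plane, $\sum_i\lambda_if_i=0$, and*

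$$\|u\|\le1,\quad f_i(u)\ge1-\tau\quad\Longrightarrow\quad g(u)\le-\tau\qquad(i=1,2,3).\tag{5}$$

*Proof.* The dual norm violates the parallelogram law, so it is non-Euclidean on some three-dimensional subspace. In this subspace, Klee's theorem gives points $z_0,z_1,\dots,z_J$ and $z\in\operatorname{conv}\{z_1,\dots,z_J\}$ with $\|z_i-z_0\|<\|z_i-z\|$ for $i\ge1$.

By convexity of the norm, these inequalities persist when $z$ moves farther along the ray from $z_0$ through $z$. We may therefore take $z$ on the boundary of the convex hull. After translating and discarding points, $z=0$ is a convex combination, with positive weights, of $J\le3$ affinely independent points $z_i$.

Put $f_i=z_i/\|z_i\|$ and $g=-z_0/\|z_0\|$. If $\|u\|\le1$ and $f_i(u)=1$, then
$$z_0(u)\ge\|z_i\|-\|z_i-z_0\|>0.$$
Compactness gives (5) for all small $\tau$. Clearly $J\ne1$. If $J=2$, then $f_2=-f_1$, which contradicts (5) applied to $\pm u$ with $f_1(u)=\|u\|=1$. Thus $J=3$. Rescale the weights and decrease $\tau$ if necessary. $\square$

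*2.3. Pseudometric.* For every measure $Q$ considered, we assume that $|F(x,\xi)|$ is bounded, locally uniformly in $x$, by a $Q$-integrable function. Then $\mathbb E_Q[F(\cdot,\xi)]$ is continuous and $\Phi$ has closed graph. Following [2], fix a compact convex set $\mathcal X$ and put

$$\mathcal D(Q,P)=\max_{x\in\mathcal X}\big|\mathbb E_P[F(x,\xi)]-\mathbb E_Q[F(x,\xi)]\big|.$$

## 3. Main Results

The following hypothesis replaces convexity.

**Assumption 5.** For all $q$ near $0$, the sets $\Phi(q)$ satisfy one fixed row of the table below, and the corresponding function $\Omega$ is finite.

| Case | Norm | Condition on $\Phi(q)$ | $\Omega(t)$ |
|---|---|---|---|
| (a) | arbitrary | $\alpha$-paraconvex | $\int_0^t(1-\alpha(r))^{-1}dr$ |
| (b) | Euclidean | $\alpha$-paraconvex | $\int_0^t\sqrt{\frac{1+\alpha(r)}{1-\alpha(r)}}\,dr$ |
| (c) | Euclidean | $\alpha$-paraconvex, constant $\alpha>0$ | $t\sqrt{\frac{1+3\alpha^2}{1-\alpha^2}}$ |
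| (d) | Euclidean | mean-square $\alpha$-paraconvex | $t/\sqrt{1-\alpha^2}$ |

Each $\Omega$ is continuous, increasing, concave, and subadditive, with $\Omega(t)\ge t$. Using (b) for Euclidean norms and (a) otherwise gives $\Omega\le\sqrt2\,\omega$. The factor in (c) is smaller than $(1+\alpha^2)/(1-\alpha^2)$ for every $\alpha\in(0,1)$.

### 3.1. Existence of Perturbed Solutions

**Lemma 6.** *Let $A$ satisfy a row of Assumption 5. Let $d=d(x,A)$, $\eta>0$, $r=\sqrt{d^2+\eta^2}$, and $y\in\operatorname{conv}(A\cap\mathcal B(x,r))$. Then*

$$\|y-x\|+\Omega(d(y,A))\le\Omega(d+C\eta),\tag{6}$$

*where $C=1$ in cases (a), (b), and (d), and $C\ge1$ depends only on $\alpha$ in case (c).*

*Proof.* Put $t=\|y-x\|$ and $d'=d(y,A)$. In all cases $d'\le\alpha(r)r$ and $r\le d+\eta$. In case (a),
$$\Omega(r)-\Omega(d')\ge\frac{r-d'}{1-\alpha(r)}\ge r\ge t.$$

In the other cases, write $y=\mathbb EZ$ with $Z\in A\cap\mathcal B(x,r)$. Then $d'\le\operatorname{sd}Z$, and $t^2+(\operatorname{sd}Z)^2\le r^2$ by (3). In case (d), the Cauchy–Schwarz inequality gives
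$$\sqrt{1-\alpha^2}\,t+d'\le\sqrt{1-\alpha^2}\,t+\alpha\operatorname{sd}Z\le r.$$
In case (b),

$$t\le(r-d')\sqrt{\frac{r+d'}{r-d'}}\le(r-d')\sqrt{\frac{1+\alpha(r)}{1-\alpha(r)}}\le\Omega(r)-\Omega(d').\tag{7}$$

In case (c), let $\mathcal B(o,s)$ be the smallest ball containing $A\cap\mathcal B(x,r)$. Its center is a convex combination of contact points. Hence $\|x-o\|^2+s^2\le d^2+\eta^2$ and $d\le\|x-o\|+\alpha s$. If $d\ge\alpha s$, these give $(1+\alpha^2)s^2-2\alpha ds\le\eta^2$. Otherwise, $(1-\alpha^2)s^2\le\eta^2$. In both situations,
$$s\le\frac{2\alpha}{1+\alpha^2}(d+C\eta),\qquad C=\frac{1+\alpha^2}{2\alpha\sqrt{1-\alpha^2}}.$$
Since $d'\le\alpha s$, we can repeat (7) with $d+C\eta$ in place of $r$ and $2\alpha^2/(1+\alpha^2)$ in place of $\alpha(r)$. This gives (6). $\square$

**Theorem 7.** *Let Assumption 5 hold, and let $\Psi_P$ be metrically regular at $\bar x\in S(P)\cap\operatorname{int}\mathcal X$ for $0$ with constant $\kappa$. If $\varepsilon=\mathcal D(Q,P)$ is small enough, then $S(Q)\neq\emptyset$ and*

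$$d(\bar x,S(Q))\le\Omega\Big(\max_{|q|\le\varepsilon}d(\bar x,\Phi(q))\Big)\le\Omega(\kappa\varepsilon).\tag{8}$$

*Proof.* Choose $\rho$ as in (4) with $\mathcal B(\bar x,\rho)\subset\mathcal X$. Suppose that $\varepsilon\le\rho$ and $\Omega(\kappa\varepsilon)+2\delta\le\rho/3$, where $\delta>0$. Let $T=\{q:|q|\le\varepsilon\}$.

By (4), $d(\bar x,\Phi(q))\le\kappa\varepsilon\le\rho/3$ on $T$. For $x\in\mathcal B(\bar x,\rho/3)$, a nearest point of $\Phi(q)$ to $x$ therefore lies in $\mathcal B(\bar x,\rho)$. Applying (4) at that point shows that $q\mapsto d(x,\Phi(q))$ is $\kappa$-Lipschitz on $T$.

*Step 1.* Choose $\eta_i>0$ with $\sum_{i\ge0}\Omega(C\eta_i)\le\delta$. Starting from $x_0\equiv\bar x$, we construct continuous maps $x_i:T\to\mathbb R^n$ such that $d_i(q)=d(x_i(q),\Phi(q))$ satisfies

$$\|x_{i+1}-x_i\|+\Omega(d_{i+1})\le\Omega(d_i)+\Omega(C\eta_i).\tag{9}$$

Suppose that $x_0,\dots,x_i$ are given, and put $r_i=(d_i^2+\eta_i^2)^{1/2}$. Summing the earlier instances of (9) gives $\|x_i-\bar x\|+r_i\le\rho/3$. Thus $r_i$ is continuous, and
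$$q\mapsto\Phi(q)\cap\operatorname{int}\mathcal B(x_i(q),r_i(q))$$
is lower semicontinuous with nonempty values. Its closed convex hull is also lower semicontinuous, so it has a continuous selection $x_{i+1}$. Lemma 6 gives (9).

*Step 2.* The numbers $M_i=\max_Td_i$ are bounded. Since $d_{i+1}\le\alpha(r_i)r_i$, for every $\theta>0$ we have
$$M_{i+1}\le\max\{\theta,\ \alpha(\theta)(M_i+\eta_i)\}.$$
Hence $M_i\to0$. By (9), the maps $x_i$ converge uniformly to a continuous selection $\hat x$ of $\Phi$ with
$$\|\hat x(q)-\bar x\|\le\Omega(d(\bar x,\Phi(q)))+\delta.$$

*Step 3.* We finish as in [2]. The map $Y=\mathbb E_P[F(\cdot,\xi)]-\mathbb E_Q[F(\cdot,\xi)]$ sends $\mathcal X$ into $T$. By Brouwer's theorem, $Y\circ\hat x$ has a fixed point $q\in T$. The point $x=\hat x(q)$ satisfies $Y(x)\in\Psi_P(x)$, which means $x\in S(Q)$. Letting $\delta\to0$ proves (8). $\square$

### 3.2. Stability in Hausdorff Distance

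The effect of constant shifts of the equation is measured by
$$\sigma(\varepsilon)=\sup_{|q|\le\varepsilon}\mathbb H(\Phi(q)\cap\mathcal X,S(P)).$$

**Theorem 8.** *Let Assumption 5 hold. Suppose that $\emptyset\ne S(P)\subset\operatorname{int}\mathcal X$ and that $\Psi_P$ is metrically regular with constant $\kappa$ at every point of $S(P)$ for $0$. If $S(Q)\subset\mathcal X$ and $\varepsilon=\mathcal D(Q,P)$ is small enough, then*

$$\mathbb H(S(Q),S(P))\le\Omega(\sigma(\varepsilon))\le\Omega(\kappa\varepsilon).\tag{10}$$

*Proof.* By compactness, one radius $\rho$ serves in the proof of Theorem 7 for all $\bar x\in S(P)$. Thus $d(\bar x,S(Q))\le\Omega(\sigma(\varepsilon))$ for all these points. Conversely, each $x\in S(Q)$ belongs to $\Phi(Y(x))\cap\mathcal X$, so $d(x,S(P))\le\sigma(\varepsilon)$. This proves the first inequality.

Since $\Phi$ has closed graph, $\Phi(q)\cap\mathcal X$ lies within distance $\rho$ of $S(P)$ for small $q$. Applying (4) at the points of both sets gives $\sigma(\varepsilon)\le\kappa\varepsilon$. $\square$

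### 3.3. Sharpness of the Estimates

Call data $F,\mathcal G,P,(Q_j)$ a *regular example with constant $\kappa$* if the following hold.

* The inequality in (4) holds for all $x$ and $q$.
* The integrand $F$ is bounded and is smooth in $x$. Its Jacobian is bounded by a function of $\xi$ whose expectations under $P$ and all $Q_j$ are uniformly bounded.
* We have $Q_j\to P$ in total variation and $0<\mathcal D(Q_j,P)\to0$.

In particular, both parts of [2, Assumption 3] are satisfied. When $S(P)$ is compact, we choose $\mathcal X$ to contain it in its interior.

**Theorem 9.** *Let the norm be Euclidean with $n\ge2$ and $m=2$, or non-Euclidean with $n\ge3$ and $m=4$. There are constants $\alpha_0<1$ and $\kappa,c_0>0$, depending only on the norm, such that the following hold for every profile $\alpha\ge\alpha_0$.*

*(i) There is a regular example with constant $\kappa$ in which all $\Phi(q)$ are $\alpha$-paraconvex, $S(P)$ is compact and convex, $\emptyset\ne S(Q_j)\subset S(P)$, and*
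$$\mathbb H(S(Q_j),S(P))\ge c_0\min\{1,\ \omega(\kappa\mathcal D(Q_j,P))\}.$$

*(ii) If the integral (2) diverges, there is a regular example with constant $\kappa$ in which all $\Phi(q)$ are $\alpha$-paraconvex, $S(P)$ is a closed convex cone, and every $S(Q_j)$ is empty.*

*In the Euclidean case one can take $\alpha_0=1/2$, $\kappa=12$, and $c_0=1/48$.*

**Theorem 10.** *For every constant $\alpha\in(0,1)$, there is a regular example in the Euclidean plane with $m=2$ and $\kappa=12$ that satisfies the hypotheses of Theorem 8 in case (d) and, for all large $j$,*
$$\mathbb H(S(Q_j),S(P))=\frac{\sigma(\mathcal D(Q_j,P))}{\sqrt{1-\alpha^2}}=\frac{\alpha\,\mathcal D(Q_j,P)}{\sqrt{1-\alpha^2}}.$$

In the examples, $\Phi(q)$ is a convex set with a periodic family of thin notches removed. The size of $q$ controls their width, and its phase controls their position. The perturbation centers a notch at the point being tested. The next lemma turns such a family into an SGE. Put $\varepsilon_j=3^{-j}$ for $j\ge j_0\ge1$.

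**Lemma 11.** *Let $R\subset\mathbb R^n$ be nonempty and closed, and let $L:\mathbb R^n\to\mathbb R^\nu$ be linear. For $c\in\mathbb R^\nu$ and $0\le w\le\varepsilon_j$, let $A_j(c,w)\subset R$ be closed sets, $2\pi\varepsilon_j$-periodic in each coordinate of $c$, with $A_j(c,0)=R$ and*

$$\mathbb H(A_j(c,w),A_j(c',w'))\le M(|c-c'|_\infty+|w-w'|).\tag{11}$$

*Then there is a regular example with $m=2\nu$ and $\kappa=6M$ in which each $\Phi(q)$ is some $A_j(c,w)$ with $w\le|q|$, and*

$$S(P)=R,\qquad S(Q_j)=\{x:x\in A_j(Lx,\varepsilon_j)\},\qquad\mathcal D(Q_j,P)=\sqrt\nu\,\varepsilon_j.\tag{12}$$

*Proof.* Identify $\mathbb R^{2\nu}$ with $\mathbb C^\nu$. The open sets
$$U_j=\{q:\varepsilon_j/2<|q_l|<3\varepsilon_j/2\text{ for all }l\}$$
are disjoint. On $U_j$, put
$$w(q)=\varepsilon_j-2\max_l\big||q_l|-\varepsilon_j\big|,\qquad\Phi(q)=A_j(\varepsilon_j\arg q,\,w(q)),$$
with arguments taken coordinatewise. Elsewhere put $w(q)=0$ and $\Phi(q)=R$. The function $w$ is $2$-Lipschitz, and $w(q)\le|q|$.

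For $q,q'\in U_j$, the arguments can be chosen with $\varepsilon_j|\arg q-\arg q'|_\infty\le\pi|q-q'|$. If $q$ and $q'$ lie in no common $U_j$, then $w$ vanishes somewhere on $[q,q']$, so $w(q)+w(q')\le2|q-q'|$. In both cases, (11) gives
$$\mathbb H(\Phi(q),\Phi(q'))\le6M|q-q'|.$$
Hence $\mathcal G=\Phi^{-1}$ has closed graph and is globally metrically regular with constant $6M$.

Let $P$ have density $|\xi|$ on $\Xi=[-1,1]$, and define
$$F(x,\xi)=-\xi\big(e^{\mathrm i(Lx)_l/\xi^2}\big)_{l=1}^{\nu},\qquad F(x,0)=0,$$
$$Q_j=(1-\sqrt{\varepsilon_j})P+\sqrt{\varepsilon_j}\,\delta_{\sqrt{\varepsilon_j}}.$$
The function $F$ is continuous, bounded, and odd in $\xi$, so $\Psi_P=\mathcal G$. Its Jacobian is bounded by a multiple of $1/|\xi|$, and $1/|\xi|$ has expectation at most $3$ under $P$ and every $Q_j$. Finally,
$$-\mathbb E_{Q_j}[F(x,\xi)]=\varepsilon_j\big(e^{\mathrm i(Lx)_l/\varepsilon_j}\big)_l,$$
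which gives (12). $\square$

**Shape of the notches.** Let $k:(0,\infty)\to[k_0,\infty)$ be nonincreasing, with $k_0>0$. It will describe the steepness of the walls. Take $\ell=1$ for the compact examples and $\ell=\infty$ for Theorem 9(ii). Choose $j_0$ with $k_0\varepsilon_{j_0}\le1/2$. Truncating $k$ from above at a suitable level in $[k_0,\infty]$ gives a nonincreasing function $k_j$ with $k_0\le k_j\le k$ and

$$h_j:=\int_0^{\varepsilon_j}k_j=\min\Big\{\frac\ell2,\ \int_0^{\varepsilon_j}k\Big\}.\tag{13}$$

For fixed $j$ and $0<w\le\varepsilon_j$, define the half-width at height $z\in\mathbb R$ by
$$v_w(z)=\inf\Big\{t>0:\int_w^tk_j\ge z\Big\},$$
and put $v_0=0$. For $w>0$, this is the inverse of an increasing concave function, extended by zero. It is therefore convex, nondecreasing, and $1/k_0$-Lipschitz. Also $v_w(0)=w$, and $v_w(z)=0$ exactly when $z\le-\int_0^wk_j$. We will use

$$v_w(z')-v_w(z)\ge\frac{z'-z}{k(v_w(z))}\qquad(z'\ge z,\ v_w(z)>0),\tag{14}$$

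$$|v_w(z)-v_{w'}(z)|\le|w-w'|\qquad(z\le0).\tag{15}$$

Inequality (14) follows from $z'-z=\int_{v_w(z)}^{v_w(z')}k_j$. Inequality (15) holds because $v_w$ is nondecreasing in $w$, and moving an interval to the right cannot increase the integral of $k_j$ over it.

*Proof of Theorem 9 for Euclidean norms.* We work in a plane with orthonormal coordinates $x_1,x_2$. Let $Lx=x_1$ and
$$R=\{|x_1|\le\ell,\ -\ell\le x_2\le0\},\qquad V(b,w)=\{x:|x_1-b|<v_w(x_2)\},$$
$$A_j(c,w)=R\setminus\bigcup_{b\in c+2\pi\varepsilon_j\mathbb Z}V\big(b,\min\{w,(\ell-|b|)_+\}\big).$$
At heights $x_2\le0$, the notches lie over disjoint closed subintervals of $[-\ell,\ell]$ and have depth at most $h_j$. Thus every boundary point of a notch with $x_2\le0$ belongs to $A_j(c,w)$.

*Step 1: the SGE.* When $(c,w)$ changes to $(c',w')$, the endpoints of each horizontal section of a notch move by at most $2|c-c'|+|w-w'|$, by (15). Here an empty section is regarded as an interval of length zero. A point that becomes covered is within this distance of an endpoint. So (11) holds with $M=2$, and Lemma 11 applies.

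By (12), $S(Q_j)$ contains all points of $R$ with $x_2\le-h_j$. It contains no point with $x_2>-h_j$ and $|x_1|\le\ell-\varepsilon_j$. For $\ell=1$, it follows that

$$\mathbb H(S(Q_j),S(P))=h_j.\tag{16}$$

For $\ell=h_j=\infty$, the set $S(Q_j)$ is empty.

*Step 2: paraconvexity.* Put
$$K(r)=\frac{\alpha(r)}{\sqrt{1-\alpha(r)^2}},\qquad k(t)=K(16t),\qquad k_0=\tfrac12 .$$
Let $A$ be one of the sets above, and let $Z$ take finitely many values in $A\cap\mathcal B(o,r)$. Then $y=\mathbb EZ\in R$ and $\operatorname{sd}Z\le r$. Suppose that $d=d(y,A)>0$, so that $y$ lies in one of the removed notches $V=V(b,w)$.

The complement of $V$ is $\{x_2\le\varphi(|x_1-b|)\}$, where $\varphi(t)=\int_w^tk_j$. A nearest point of this hypograph to $y$ has height at most $y_2$, so it belongs to $A$. The open disk of radius $d$ about $y$ is therefore contained in $V$. Consequently,
$$\varphi(d/4)\le\varphi(|y_1-b|+d/4)\le y_2-\tfrac{15}{16}d,$$
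and $k_j\ge1/2$ gives $\varphi(d/8)\le y_2-d$.

Hence the disk also misses the hypograph of $\varphi(\max\{|x_1-b|,d/8\})$. This hypograph contains $A$, and the function is Lipschitz with constant $k(d/8)=K(2d)$. Lemma 3 yields $d\le\alpha(2d)r$. If $2d\ge r$, then $d\le\alpha(r)r$ by monotonicity. If $2d<r$, the same bound follows from $\alpha\ge1/2$.

*Step 3: the depth.* Since $K\ge\frac13(1-\alpha)^{-1/2}$, we have $\int_0^{\varepsilon_j}k\ge\omega(16\varepsilon_j)/48$. Also $\kappa\mathcal D(Q_j,P)=12\varepsilon_j$. Both assertions now follow from (13) and Step 1. $\square$

*Proof of Theorem 10.* Use the same sets with $\ell=1$ and $k\equiv k_0=K:=\alpha/\sqrt{1-\alpha^2}$. By (16), $\mathbb H(S(Q_j),S(P))=K\varepsilon_j$.

The complement of each notch is now the hypograph of a $K$-Lipschitz function. As in Step 2, a point of $R$ in the notch has the same distance to this hypograph as to $A_j(c,w)$. Lemma 3 therefore gives mean-square $\alpha$-paraconvexity. That distance is at most $Kw/\sqrt{1+K^2}=\alpha w$, so $\sigma(\varepsilon_j)\le\alpha\varepsilon_j$. The reverse inequality for large $j$ follows from (10). $\square$

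*Proof of Theorem 9 for non-Euclidean norms.* Take the data of Lemma 4 and put $L=\tau(f_1,f_2)$, which maps onto $\mathbb R^2$. The relation $\sum\lambda_if_i=0$ gives $\tau|f_i|\le\max_lf_l$. Thus $\max_if_i(x)=p(Lx)$ for a sublinear function $p$ satisfying
$$|u|_\infty\le p(u)\le M|u|_\infty$$
with some $M\ge1$. Set
$$\alpha_0=1-\frac{\tau^3}5,\qquad k(t)=\frac{\tau}{2(1-\alpha(2t))},\qquad k_0=\frac5{2\tau^2}.$$
Let $\Gamma$ be the convex cone $\{x:g(x)\le-\tau\|x\|\}$, and define
$$R=\Gamma\cap\{g\ge-\ell\},\qquad V(b,w)=\{x:p(Lx-b)<v_w(g(x))\},$$
$$A_j(c,w)=R\setminus\bigcup_{b\in c+2\pi\varepsilon_j\mathbb Z^2}V(b,w).$$
The set $R$ is compact when $\ell=1$.

*Step 1: leaving a notch.* Let $A=A_j(c,w)$, let $V=V(b,w)$ be one of its notches, and let $y\in R\cap V$. We claim that

$$u\in\Gamma,\quad y+u\notin V\quad\Longrightarrow\quad d(y,A)\le\|u\|.\tag{17}$$

Indeed, the first point $x$ of $[y,y+u]$ outside $V$ lies in $\Gamma\cap\partial V$. It satisfies $g(x)\ge-h_j$ and $|Lx-b|_\infty\le w$. Hence it lies in $R$ and in no other notch.

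Choose $x_b$ with $Lx_b=b$, and write $\tilde f_i(x)=f_i(x-x_b)$ and $v=v_w$. Then $\sum\lambda_i\tilde f_i=0$, and the complement of $V$ is the union of the three convex sets
$$D_i=\{x:\tilde f_i(x)\ge v(g(x))\}.$$
By (5), a unit vector on which $f_i$ equals one belongs to $\Gamma$. Moving along it increases $\tilde f_i$ at unit rate and does not increase $v\circ g$. So (17) gives

$$d(y,A)\le v(g(y))-\tilde f_i(y)\qquad(i=1,2,3).\tag{18}$$

*Step 2: the SGE.* By (18), $d(y,A)\le v_w(g(y))-p(Ly-b)$. If $y\in A_j(c',w')$, compare with the notch centered at $b+c'-c$. By (15), the last expression is at most $|w-w'|+M|c-c'|_\infty$. This proves (11), and Lemma 11 gives
$$S(Q_j)=R\cap\{g\le-h_j\}.$$
For $\ell=1$, this set is nonempty and its distance from $0\in S(P)$ is at least $h_j$. For $\ell=h_j=\infty$, it is empty. Moreover,
$$\int_0^{\varepsilon_j}k=\frac\tau4\,\omega(2\varepsilon_j),\qquad\kappa\mathcal D(Q_j,P)=6\sqrt2M\varepsilon_j.$$
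By (13) and concavity of $\omega$ when it is finite, it only remains to prove paraconvexity.

*Step 3: paraconvexity.* Let $y\in\operatorname{conv}(A\cap\mathcal B(o,r))$ and put $\zeta=1-\alpha(r)$. Suppose, for a contradiction, that $d(y,A)>(1-\zeta)r$. Then $y\in R\cap V$ for a notch $V$, and we use the notation of Step 1. Grouping the terms of a convex combination gives
$$y=\sum_{i\in I}\theta_ia_i,\qquad a_i\in D_i\cap\mathcal B(o,r),\quad\theta_i>0,\quad\sum_{i\in I}\theta_i=1.$$
Here $I\subset\{1,2,3\}$ has at least two elements, because $y\in V$. By (18) and the Lipschitz property of $v$,

$$f_i(a_i-y)\ge v(g(a_i))-\tilde f_i(y)\ge\Big(1-\zeta-\frac2{k_0}\Big)r\ge(1-\tau^2)r\qquad(i\in I).\tag{19}$$

Suppose first that $I=\{i,l\}$, and put $u=(a_i-a_l)/(2r)$. Then $\|u\|\le1$, and (19) says that $2\theta_lf_i(u)$ and $2\theta_if_l(-u)$ are at least $1-\tau^2$. It follows that $2\theta_i,2\theta_l\le1+\tau^2$. Hence both $f_i(u)$ and $f_l(-u)$ are at least $1-2\tau^2\ge1-\tau$. By (5), both $g(u)$ and $g(-u)$ are negative, which is impossible.

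Thus $I=\{1,2,3\}$. Put $u_i=a_i-o$ and
$$s=\sum_i\lambda_if_i(u_i)=\sum_i\lambda_i\tilde f_i(a_i)=\sum_i\lambda_if_i(a_i-y).$$
We have $f_i(u_i)\le r$, so $s\le r$, while (19) gives $s\ge(1-\tau^2)r$. Since $\lambda_i\ge\tau$, each $f_i(u_i)$ is at least $(1-\tau)r$. By (5), $g(u_i)\le-\tau r$. In particular, $u_i\in\Gamma$ and $g(y-o)\le-\tau r$.

Consider the points
$$y_i=y+(1-\zeta)u_i=a_i+(y-o)-\zeta u_i.$$
They lie in $V$, by (17) and our supposition. They also satisfy
$$g(y_i)\le g(a_i)-\tau r+\zeta r\le g(a_i)-\tau r/2.$$
Averaging (18) with the weights $\lambda_i$ gives $v(g(y))>(1-\zeta)r$. Hence $v(g(y_i))\ge(1-\zeta-1/k_0)r\ge r/2$, and (14) yields
$$v(g(a_i))-v(g(y_i))\ge\frac{\tau r}{2k(r/2)}=\zeta r.$$
Therefore
$$(1-\zeta)s=\sum_i\lambda_i\tilde f_i(y_i)<\sum_i\lambda_iv(g(y_i))\le\sum_i\lambda_iv(g(a_i))-\zeta r\le s-\zeta r.$$
This forces $s>r$, a contradiction. $\square$

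For constant $\alpha$, let $\Lambda(\alpha)$ be the smallest number such that
$$\limsup_{\mathcal D(Q,P)\downarrow0}\frac{\mathbb H(S(Q),S(P))}{\mathcal D(Q,P)}\le\Lambda(\alpha)\,\kappa$$
whenever the hypotheses of Theorem 8 hold with $\alpha$-paraconvex inverse images. Here the norm on $\mathbb R^n$ is fixed and $m$ is arbitrary.

**Corollary 12.** *Let $n\ge3$. As $\alpha\to1$, the factor $\Lambda(\alpha)$ has exact order $(1-\alpha)^{-1/2}$ for a Euclidean norm, and exact order $(1-\alpha)^{-1}$ for every other norm.*

*Proof.* Theorems 8 and 9(i) give $c_0(1-\alpha)^{-\gamma}\le\Lambda(\alpha)\le\sqrt2(1-\alpha)^{-\gamma}$ for $\alpha\ge\alpha_0$. $\square$

*Remark 13.* The norm matters because it determines which sets are $\alpha$-paraconvex. For example, take $\alpha(r)=\max\{\alpha_0,1-r^\beta\}$, $\beta>0$, in the setting of Theorem 9. In the Euclidean case, the optimal Hölder exponent of stability is $1-\beta/2$ for $\beta<2$, and existence can fail for $\beta\ge2$. For the other norms, the exponent is $1-\beta$ and the threshold is $\beta=1$.

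*Remark 14.* In Theorem 9(ii), the Lipschitz multifunction $\Phi$ has no continuous selection near $0$. Otherwise Step 3 of the proof of Theorem 7 would give a point of $S(Q_j)$, since these perturbations are uniformly small on all of $\mathbb R^n$. In the setting of Theorem 9, convergence of (2) is therefore also the exact condition for local continuous selections to be guaranteed.

## 4. Application to Stochastic Conic Programming

Let the norm be Euclidean. Consider the feasible set of a stochastic conic program,

$$S(P)=\{x\in X:\mathbb E_P[G(x,\xi)]\in\mathcal K\},\tag{20}$$

where $X\subset\operatorname{int}\mathcal X$ is compact and convex and $\mathcal K$ is a closed convex cone. This is (1) with $F=G$, with $\mathcal G=-\mathcal K$ on $X$, and with $\mathcal G=\emptyset$ elsewhere. We do not require $G$ to be convex with respect to the cone. Let $P_N$ be the empirical measure of an independent sample of size $N$ from $P$.

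**Theorem 15.** *(i) Suppose that $S(P)\ne\emptyset$, that Assumption 5 holds, and that (20) is metrically regular with constant $\kappa$ at every feasible point. Then, almost surely, for all large $N$,*
$$\mathbb H(S(P_N),S(P))\le\Omega\big(\kappa\mathcal D(P_N,P)\big).$$

*(ii) For every constant $\alpha\in(0,1)$, there is a system (20) in $\mathbb R^4$, with $\mathcal K=\{0\}^2\times\mathbb R_-$ and each $G(\cdot,\xi)$ Lipschitz, that satisfies the hypotheses of (i) in case (d) with $\kappa=14$. For this system there are measures $Q_j$ with $0<\mathcal D(Q_j,P)\to0$ and*
$$\mathbb H(S(Q_j),S(P))\ge\frac{\alpha}{\sqrt{1-\alpha^2}}\,\mathcal D(Q_j,P).$$

*Proof.* (i) The uniform law of large numbers for a continuous, integrably dominated integrand on a compact set [11, Theorem 7.48] gives $\mathcal D(P_N,P)\to0$ almost surely. Apply Theorem 8.

(ii) Take $F,P,Q_j,\Phi$, and $K$ from Theorem 10. For $z\in\mathbb R^2$,
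$$\Phi(z)=\{x:|x_1|\le1,\ -1\le x_2\le\varphi_z(x_1)\},$$
where $\varphi_z:\mathbb R\to[-1/2,0]$ is $K$-Lipschitz and vanishes outside $(-1,1)$. Since $\Phi$ is $12$-Lipschitz, $|\varphi_z-\varphi_{z'}|\le12(1+K)|z-z'|$. For the unknown $(x,z)$, put $X=[-1,1]^4$ and
$$G((x,z),\xi)=\big(z+F(x,\xi),\ x_2-\varphi_z(x_1)\big).$$
For $|(q,t)|\le1/2$, the inverse image of $(q,t)$ is $B_{q,t}\times\{q\}$, where
$$B_{q,t}=\{x\in[-1,1]^2:x_2\le\varphi_q(x_1)+t\}.$$

Projection onto the square is nonexpansive and maps the hypograph of $\varphi_q+t$ into $B_{q,t}$. Lemma 3 therefore gives mean-square $\alpha$-paraconvexity. These hypographs are $12$-Lipschitz in $q$ and $1$-Lipschitz in $t$ in Hausdorff distance, so the same holds for $B_{q,t}$. The inverse mapping is thus $14$-Lipschitz near zero, which gives metric regularity with constant $14$.

Under $Q_j$, the equality constraints force $z=-\mathbb E_{Q_j}[F(x,\xi)]$, and the remaining constraints say that $x\in\Phi(z)$. The $x$-projections of the feasible sets under $P$ and $Q_j$ are therefore the solution sets of Theorem 10. The pseudometric is unchanged, so the lower bound follows. $\square$

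## 5. Conclusion

The convexity assumption in [2] can be replaced by paraconvexity whenever the integral (2) converges. For profiles close enough to one, this condition and the resulting order of stability are optimal for Euclidean norms with $n\ge2$ and for all other norms with $n\ge3$.

Three points are not settled here. For Michael's original condition in Euclidean space, the best factor relative to $\sigma$ is located only between $(1-\alpha^2)^{-1/2}$ and $\sqrt{1+3\alpha^2}$ times that number. The lower bounds do not cover non-Euclidean planes. Finally, they use chosen measures $Q_j$, so empirical measures may admit better estimates.

## References

[1] Y. Liu, W. Römisch, and H. Xu, "Quantitative stability analysis of stochastic generalized equations," *SIAM Journal on Optimization*, vol. 24, pp. 467–497, 2014.

[2] Q. Liu, J. Zhang, S. Lin, and L.-W. Zhang, "Stability analysis of stochastic generalized equation via Brouwer's fixed point theorem," Hindawi, published 26 March 2018.

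[3] A. L. Dontchev, "A local selection theorem for metrically regular mappings," *Journal of Convex Analysis*, vol. 11, pp. 81–94, 2004.

[4] E. Michael, "Paraconvex sets," *Mathematica Scandinavica*, vol. 7, pp. 372–376, 1959.

[5] P. V. Semenov, "Functionally paraconvex sets," *Mathematical Notes*, vol. 54, 1993.

[6] D. Repovš and P. V. Semenov, "On continuous choice of retractions onto nonconvex subsets," *Topology and its Applications*, vol. 157, pp. 1510–1517, 2010.

[7] J. W. S. Cassels, "Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 78, pp. 433–436, 1975.

[8] E. Michael, "Continuous selections. I," *Annals of Mathematics*, vol. 63, pp. 361–382, 1956.

[9] V. Klee, "Circumspheres and inner products," *Mathematica Scandinavica*, vol. 8, pp. 363–370, 1960.

[10] D. Repovš and P. V. Semenov, "On functions of nonconvexity for graphs of continuous functions," *Journal of Mathematical Analysis and Applications*, vol. 196, pp. 1021–1029, 1995.

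[11] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.
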